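\documentclass[aip,preprint]{revtex4-1}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\obs}{\mathrm{obs}}
\begin{document}

\title{An Elementary Proof That Filtered Data Recover the Averaged Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Time series are usually smoothed before a model is fitted to them. For weakly forced periodic systems, Kiran recently showed that a one-period moving average follows the averaged equation to second order, and that sparse regression then returns the coefficients of that equation. We give short, self-contained proofs of both theorems. The first follows by comparing two velocities with a single constant vector, with no near-identity transformation and no Gronwall inequality. The second does not need the first, and we prove the sparse recovery estimate behind it directly.
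\end{abstract}

\maketitle

\begin{quotation}
A filter that removes noise also removes fast oscillations, so a model learned from filtered data describes the slow drift of the system. Here we trace this effect to a simple cause. Over a bounded time a slow system barely moves, and its velocity is almost a periodic function of time alone. A moving average over one period turns that function into a constant, and this constant is the averaged vector field.
\end{quotation}

\section{Introduction}

Equations learned from oscillatory data can differ from the equations that produced the data. Sparse regression may select a normal form \cite{nijholt}, and weak-form regression may select a coarse-grained model \cite{messenger}.

Kiran \cite{kiran} explained an instance of this effect in two theorems about periodic systems with a small parameter $\eps$. Theorem 1 says that the filtered signal is $\Oh(\eps^2)$ close to a trajectory of the averaged system. Theorem 2 says that Basis Pursuit Denoising (BPDN) finds the averaged coefficients with error $\Oh(\eps^2)$. The proof of the first invokes the near-identity transformation of averaging theory \cite{svm}, a Taylor expansion, and Gronwall's inequality. The proof of the second combines the first with the stable recovery theorem of Cand\`es \cite{candes}. These are the only proofs we have seen; Kiran also refers to a related version in a thesis, which we have not consulted.

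How much of this machinery is needed? We show that none of it is needed on the time interval treated there. Three observations replace it.
\begin{enumerate}
\item The filtered and averaged velocities both equal the same \emph{constant} vector up to $\Oh(\eps^2)$. One integration gives Theorem 1.
\item The unknown coefficients have size $\Oh(\eps)$. Hence Theorem 2 requires the states only to accuracy $\Oh(\eps)$, which is automatic on bounded intervals.
\item Stable recovery follows from one inner product, estimated on one set of at most $2s$ indices, where $s$ is the sparsity. The tail of the error need not be decomposed into sparse vectors.
\end{enumerate}
Gronwall's inequality appears only in a final paragraph, which extends Theorem 2 to times of order $1/\eps$.

Several ingredients have a history. Freezing the slow variable inside a window is the basis of Eckhaus's local averages \cite{eckhaus,svm} and is implicit in Kiran's computation. Freezing it at the initial point is the first Picard iteration, which D\"onmez and Rink use for a related reconstruction problem (Lemma 4.1 of Ref.~\onlinecite{donmez}). Our recovery estimate, including its constant, is due to Cai and Zhang (Theorem 2.1 of Ref.~\onlinecite{caizhang}), and we only shorten its proof. In place of their convex decomposition into sparse vectors (see also Ref.~\onlinecite{xuxu}) we use the dual inequality, a classical property of Ky Fan norms \cite{bhatia} that takes one line. Testing the error against its largest entries is standard \cite{foucart}, and the joint estimate of diagonal and off-diagonal terms is in the spirit of Andersson and Str\"omberg \cite{andersson}. None of these results is assumed below.

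\section{Problem Setup}

We work in the setting of Ref.~\onlinecite{kiran}. The state $x(t)\in\mathbb{R}^N$ solves
\begin{equation}\label{system}
\dot x=\eps F^1(t,x)+\eps^2F^{[2]}(t,x;\eps),\qquad x(0)=a,
\end{equation}
where the right-hand side has period $T$ in $t$. We observe
\begin{equation}
x^{\obs}=x+\eta^x,\qquad \dot x^{\obs}=\dot x+\eta^v,
\end{equation}
with noise of size $\Oh(\eps^2)$. Throughout, $\eps$ is sufficiently small, and the constants in $\Oh(\cdot)$ depend neither on $\eps$ nor on time. Vectors in $\mathbb{R}^N$ are measured in the $\ell_1$ norm.

\subsection{Regression-based Reconstruction}

Let $\mathcal F[f](t)=\frac1T\int_{t-T/2}^{t+T/2}f(\tau)\,d\tau$. The filtered signal and its velocity are
\begin{equation}\label{filter}
y(t)=\mathcal F[x^{\obs}](t),\qquad
\dot y(t)=\frac{x^{\obs}(t+T/2)-x^{\obs}(t-T/2)}{T}.
\end{equation}
Even for discontinuous noise, these formulas give
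\begin{equation}\label{basic}
y(t)=y(T/2)+\int_{T/2}^t\dot y(\tau)\,d\tau,\qquad
\dot y=\mathcal F[\dot x]+\Oh(\eps^2).
\end{equation}
One may instead use the filtered velocity measurement $\mathcal F[\dot x^{\obs}]$. It differs from $\dot y$ by $\Oh(\eps^2)$, and both theorems hold for either choice.

Fix a library of real functions $\phi_1(t,x),\dots,\phi_M(t,x)$ and sample times $t_1,\dots,t_P$. Define a $P\times M$ matrix and a vector in $\mathbb{R}^P$ by
\begin{equation}
\Psi(Y)_{nj}=\phi_j\big(t_n,y(t_n)\big),\qquad (\dot Y_i)_n=\dot y_i(t_n).
\end{equation}
BPDN estimates the coefficients of the $i$th equation by
\begin{equation}\label{bpdn}
\hat c_i\in\arg\min_{w\in\mathbb{R}^M}\|w\|_1
\quad\text{subject to}\quad
\|\Psi(Y)w-\dot Y_i\|_2\le k\eps^2 .
\end{equation}

A vector is $s$-sparse if it has at most $s$ nonzero entries; we take $1\le s\le M$. The restricted isometry constant $\delta_{2s}(A)$ is the least $\delta$ such that
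$\big|\|Aw\|_2^2-\|w\|_2^2\big|\le\delta\|w\|_2^2$ for all $2s$-sparse $w$.

\subsection{Averaging Theory}

From averaging theory we take only the definition of the averaged system,
\begin{equation}\label{averaged}
\dot z=\eps G(z),\qquad G(p)=\frac1T\int_0^TF^1(\tau,p)\,d\tau .
\end{equation}
An \emph{averaged trajectory} is a solution with $z(0)=a+\Oh(\eps)$. The matrix $\Psi(Z)$ is defined like $\Psi(Y)$, with $z$ in place of $y$.

\section{Main Results: An Informal Overview}

\subsection{Filtering as a Coordinate Transformation}

On a bounded time interval, $x$ and $z$ stay within $\Oh(\eps)$ of $a$. Replacing the state by $a$ in either vector field therefore costs $\Oh(\eps^2)$. The filter maps $F^1(\cdot,a)$ exactly to $G(a)$, so
\begin{equation}
\dot y=\eps G(a)+\Oh(\eps^2),\qquad \dot z=\eps G(a)+\Oh(\eps^2).
\end{equation}
If $y$ and $z$ agree at one time, they stay $\Oh(\eps^2)$ close.

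\subsection{Reconstruction of the Effective Dynamics}

The matrices $\Psi(Y)$ and $\Psi(Z)$ differ by $\Oh(\eps)$. The true coefficient vector is $\Oh(\eps)$, and so is the estimate, whose $\ell_1$ norm is no larger. On these two vectors the matrices therefore agree up to $\Oh(\eps^2)$, which is the level of the noise.

\section{Illustrative Example}\label{sec:example}

Take $\dot x=\eps(1+\sin t)$ with $T=2\pi$ and no noise. Then $G=1$ and
\begin{equation}
x(t)=a+\eps t+\eps(1-\cos t),\qquad y(t)=a+\eps t+\eps .
\end{equation}
Here $y$ is itself an averaged trajectory, but it lies at distance exactly $\eps$ from the one with $z(0)=a$. Theorem 1 of Ref.~\onlinecite{kiran} asserts that a suitable trajectory exists, and its proof takes $z(0)=a$. The example shows that this choice must be corrected. We take $z(T/2)=y(T/2)$, and Appendix~\ref{app:one} determines exactly when $z(0)=a$ also works.

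Now use the library $(1,\sqrt2\sin t,\sqrt2\cos t)$ at the times $t_n=\pi+2\pi n/P$, with $P\ge3$, and divide $\Psi$ and $\dot Y$ by $\sqrt P$. The columns become orthonormal. For $k\eps<1$, BPDN returns $(\eps-k\eps^2,0,0)$. This is at distance $k\eps^2$ from the averaged coefficients $(\eps,0,0)$, whereas the original system has coefficients $(\eps,\eps/\sqrt2,0)$.

\section{Formal Statements}

\subsection{Technical Assumptions}

\textbf{[A1]} The function $F^1$ is Lipschitz on bounded subsets of $\mathbb{R}\times\mathbb{R}^N$, the function $F^{[2]}$ is continuous on $\mathbb{R}\times\mathbb{R}^N\times[0,\eps_0)$, and both are $T$-periodic in $t$. The solution $x$ stays in a bounded open set $U\ni a$ for $t\in I=[0,L_0/\eps]$. (The last condition is automatic if the constant $L_0>0$ is small.)

\textbf{[A2]} The noise terms $\eta^x,\eta^v$ are Riemann integrable and $\Oh(\eps^2)$ on $I$.

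\textbf{[A3]} The data are filtered by Eq.~(\ref{filter}), at times in $I_T=[T/2,\,L_0/\eps-T/2]$.

Ref.~\onlinecite{kiran} also assumes a $C^2$ vector field and dense sampling. We need neither.

Fix a closed ball $B$ whose interior contains $\overline U$. By periodicity and compactness, $F^1$, $F^{[2]}$ and $G$ are bounded for states in $B$, and $F^1$ and $G$ are Lipschitz there, uniformly in $t$ and small $\eps$. In particular, solutions of Eqs.~(\ref{system}) and (\ref{averaged}) move at speed $\Oh(\eps)$ while in $B$.

\subsection{Filtering as a Coordinate Transformation}

\begin{theorem}[Kiran]\label{thm:one}
Assume \textup{[A1]--[A3]} and fix any $L>T/2$. The solution $z$ of Eq.~(\ref{averaged}) with $z(T/2)=y(T/2)$ is an averaged trajectory, and uniformly for $T/2\le t\le L$:
\begin{enumerate}
\item $\|y(t)-z(t)\|_1=\Oh(\eps^2)$ and $\|y(t)-x^{\obs}(t)\|_1=\Oh(\eps)$;
\item $\|\dot y(t)-\dot z(t)\|_1=\Oh(\eps^2)$ and $\|\dot y(t)-\dot x^{\obs}(t)\|_1=\Oh(\eps)$.
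\end{enumerate}
\end{theorem}

\subsection{Reconstruction of the Effective Dynamics}

We assume that each $\phi_j$ is Lipschitz in $x\in B$, uniformly over the sample times. For samples in $[T/2,L]$, any $C^1$ library qualifies. We also assume that the library represents $G_i$, that is,
\begin{equation}\label{represent}
G_i(x)=\sum_{j=1}^M\gamma_{ji}\,\phi_j(t,x)
\end{equation}
for a fixed vector $\gamma_i=(\gamma_{ji})_j$. The $i$th averaged equation then has coefficient vector $c_i=\eps\gamma_i$.

\begin{theorem}[Kiran]\label{thm:two}
Assume \textup{[A1]--[A3]}, fix $P$, and let $t_1,\dots,t_P\in I_T$. Let $z$ be any averaged trajectory, such as that of Theorem~\ref{thm:one} or the one with $z(0)=a$. Suppose that $c_i$ is $s$-sparse and $\delta_{2s}(\Psi(Z))<\sqrt2-1$. Then there is a constant $k_0>0$, independent of $\eps$, such that for every $k\ge k_0$ problem (\ref{bpdn}) has a solution, and every solution satisfies
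\begin{equation}
\|\hat c_i-c_i\|_2\le10\,k\,\eps^2 .
\end{equation}
If $\Psi(Y)$, $\Psi(Z)$ and $\dot Y_i$ are all divided by $\sqrt P$, the same statement holds with $k_0$ independent of $P$, and $P$ may depend on $\eps$.
\end{theorem}

The condition $k\ge k_0$ specifies the tolerance constant, which Ref.~\onlinecite{kiran} leaves open. Some such condition is needed, since a smaller tolerance can leave no feasible vector. The proof in Ref.~\onlinecite{kiran} treats fixed $P$ and samples in $[T/2,L]$.

\section{Conclusion}

Both theorems come from freezing the state in a slowly varying vector field. For the trajectory estimate, one frozen point serves for the whole interval. For the coefficient estimate, first-order knowledge of the state is enough. This is also why recovery persists up to times of order $1/\eps$, where second-order closeness of trajectories can fail, as it does for $\dot x=\eps^2$.

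\appendix

\section{Proof of Theorem 1}\label{app:one}

\begin{lemma}\label{lem:freeze}
Let $t\in I_T$ and $p\in B$. If $x(\tau)=p+\Oh(\eps)$ for $|\tau-t|\le T/2$, then
\begin{equation}
y(t)=p+\Oh(\eps),\qquad \dot y(t)=\eps G(p)+\Oh(\eps^2).
\end{equation}
\end{lemma}

\noindent\emph{Proof.} On the window we have $x^{\obs}(\tau)=p+\Oh(\eps)$ and, since $F^1$ is Lipschitz, $\dot x(\tau)=\eps F^1(\tau,p)+\Oh(\eps^2)$. Average both relations over the window, which is one full period, and use Eq.~(\ref{basic}). $\square$

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:one}.} Since $x$ has speed $\Oh(\eps)$, we have $x=a+\Oh(\eps)$ on $[0,L+T/2]$. Lemma~\ref{lem:freeze} with $p=a$ gives, on $[T/2,L]$,
\begin{equation}\label{yline}
y=a+\Oh(\eps),\qquad \dot y=\eps G(a)+\Oh(\eps^2).
\end{equation}
The solution $z$ passes through $y(T/2)=a+\Oh(\eps)$ and has speed $\Oh(\eps)$ in $B$. It therefore stays in $B$ on $[0,L]$, where
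\begin{equation}\label{zline}
z=a+\Oh(\eps),\qquad \dot z=\eps G(z)=\eps G(a)+\Oh(\eps^2).
\end{equation}
Subtracting gives $\dot y-\dot z=\Oh(\eps^2)$, and integrating from $T/2$ gives $y-z=\Oh(\eps^2)$. Finally, $y$ and $x^{\obs}$ are both $a+\Oh(\eps)$, while $\dot y$ and $\dot x^{\obs}$ are both $\Oh(\eps)$. $\square$

\medskip
\noindent\emph{Remark (the choice $z(0)=a$).} Equation~(\ref{zline}) holds for every averaged trajectory. So item 2 always holds, and $y-z$ is constant on $[T/2,L]$ up to $\Oh(\eps^2)$. If $z(0)=a$, then $z(T/2)=a+\eps TG(a)/2+\Oh(\eps^2)$, whereas $y(T/2)=a+\frac1T\int_0^T(T-\tau)\dot x(\tau)\,d\tau+\Oh(\eps^2)$. Hence
\begin{equation}
y(t)-z(t)=\frac{\eps}{T}\int_0^T\Big(\frac T2-\tau\Big)F^1(\tau,a)\,d\tau+\Oh(\eps^2).
\end{equation}
Item 1 holds with $z(0)=a$ if and only if this integral vanishes.

\section{Proof of Theorem 2}

\subsection{The recovery estimate}

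We write $w_S$ for the vector that agrees with $w$ on the index set $S$ and vanishes elsewhere. ``Largest'' refers to absolute value, with ties broken arbitrarily.

\begin{lemma}[Cai and Zhang]\label{lem:rip}
Let $\delta=\delta_{2s}(A)<1/\sqrt2$. If $c$ is $s$-sparse and $\|c+h\|_1\le\|c\|_1$, then
\begin{equation}
\|h\|_2\le\frac{\sqrt{2(1+\delta)}}{1-\sqrt2\,\delta}\,\|Ah\|_2 .
\end{equation}
\end{lemma}

\noindent\emph{Proof.} Let $S$ index the $s$ largest entries of $h$, and put $u=h_S$, $v=h-u$ and $\alpha=\|u\|_2/\sqrt s$. If $K$ is the support of $c$, then $\|c\|_1\ge\|c+h\|_1\ge\|c\|_1-\|h_K\|_1+\|h_{K^c}\|_1$. So $K$ carries at least half of $\|h\|_1$, and hence so does $S$. Thus
\begin{equation}\label{cone}
\|v\|_1\le\|u\|_1\le s\alpha,\qquad \|v\|_\infty\le\alpha,\qquad \|v\|_2^2\le s\alpha^2=\|u\|_2^2 .
\end{equation}

Put $g=(A^{\top}A-\mathrm{Id})u$. Let $R$ index the $s$ largest entries of $g$ outside $S$, and let $\theta$ be the largest remaining $|g_j|$, $j\notin S\cup R$. (If $M\le2s$, take $R=S^c$ and $\theta=0$.) By Eq.~(\ref{cone}),
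\begin{equation}\label{dual}
|\langle g,v\rangle|\le\theta\|v\|_1+\sum_{j\in R}(|g_j|-\theta)|v_j|\le\alpha\|g_R\|_1\le\|u\|_2\|g_R\|_2 .
\end{equation}
The principal submatrix of $A^{\top}A-\mathrm{Id}$ on $S\cup R$ is symmetric with eigenvalues in $[-\delta,\delta]$, so $\|g_{S\cup R}\|_2\le\delta\|u\|_2$. Together with Eq.~(\ref{dual}), this gives
\begin{equation}
|\langle g,h\rangle|\le\big(\|g_S\|_2+\|g_R\|_2\big)\|u\|_2\le\sqrt2\,\delta\|u\|_2^2 .
\end{equation}
Therefore
\begin{equation}
(1-\sqrt2\,\delta)\|u\|_2^2\le\|u\|_2^2+\langle g,h\rangle=\langle Au,Ah\rangle\le\sqrt{1+\delta}\,\|u\|_2\|Ah\|_2 .
\end{equation}
The claim follows because $\|h\|_2\le\sqrt2\,\|u\|_2$ by Eq.~(\ref{cone}). $\square$

\subsection{Samples in a bounded interval}

Let the sample times lie in $[T/2,L]$. Since $x$ and $z$ are both $a+\Oh(\eps)$ on bounded intervals,
\begin{equation}\label{close}
z(t_n)\in B\quad\text{and}\quad x(\tau)=z(t_n)+\Oh(\eps)\ \text{ for } |\tau-t_n|\le T/2 .
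\end{equation}
Drop the subscript $i$, and put $A=\Psi(Z)$ and $E=\Psi(Y)-A$. By Eq.~(\ref{represent}), $(Ac)_n=\eps G_i(z(t_n))$. Lemma~\ref{lem:freeze} with $p=z(t_n)$ then shows that the entries of $\dot Y-Ac$ are $\Oh(\eps^2)$. It also gives $y(t_n)=z(t_n)+\Oh(\eps)=x(t_n)+\Oh(\eps)$, so $y(t_n)\in B$ and the entries of $E$ are $\Oh(\eps)$. As $\|c\|_1=\Oh(\eps)$, there is a constant $k_0>0$ such that
\begin{equation}\label{residual}
\|Ew\|_2+\|\dot Y-Ac\|_2\le k_0\eps^2\qquad\text{whenever }\|w\|_1\le\|c\|_1 .
\end{equation}
These estimates were made entry by entry, so after division by $\sqrt P$ the constant $k_0$ does not depend on $P$.

Let $k\ge k_0$. Taking $w=c$ in Eq.~(\ref{residual}) shows that $c$ is feasible for problem (\ref{bpdn}). The feasible set is closed, so a minimizer $\hat c$ exists, and every minimizer has $\|\hat c\|_1\le\|c\|_1$. Taking $w=\hat c$ gives
\begin{equation}
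\|A(\hat c-c)\|_2\le\|\Psi(Y)\hat c-\dot Y\|_2+\|E\hat c\|_2+\|\dot Y-Ac\|_2\le2k\eps^2 .
\end{equation}
Apply Lemma~\ref{lem:rip} with $h=\hat c-c$. For $\delta<\sqrt2-1$ its constant is less than $2^{3/4}/(\sqrt2-1)<5$, so $\|\hat c-c\|_2\le10k\eps^2$. $\square$

\subsection{Extension to the whole interval}

The bound on the sample times was used only to obtain Eq.~(\ref{close}). On all of $I_T$, that relation is the classical first-order averaging estimate \cite{svm}. For completeness we derive it by the usual Gronwall argument, which also appears in Ref.~\onlinecite{kiran}.

Lemma~\ref{lem:freeze} with $p=x(t)$ gives $y=x+\Oh(\eps)$ and $\dot y=\eps G(x)+\Oh(\eps^2)$ on $I_T$. Let $\lambda$ be a Lipschitz constant of $G$ on $B$. We integrate $\dot y-\dot z$, using $y(T/2)-z(T/2)=\Oh(\eps)$ and $t\le L_0/\eps$. As long as $z$ stays in $B$, we obtain
\begin{equation}
\|x(t)-z(t)\|_1\le C\eps+\eps\lambda\int_{T/2}^t\|x(\tau)-z(\tau)\|_1\,d\tau
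\end{equation}
for some constant $C$. Gronwall's inequality gives $\|x(t)-z(t)\|_1\le Ce^{\lambda L_0}\eps$. Since $x(t)\in U$, the trajectory $z$ cannot reach the boundary of $B$, and the bound holds on all of $I_T$. Finally, $x$ varies by $\Oh(\eps)$ over a window, so Eq.~(\ref{close}) follows. $\square$

\end{document}
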